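# Accuracy limits of symmetric near Toeplitz matrices for clamped beams and plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a symmetric difference matrix for a clamped fourth-order problem can be, when the grid is uniform and the load is sampled pointwise. For the beam, no bandwidth gives an order above four. The seven-diagonal family of Kurmanbek, Erlangga and Amanbek reaches only order three. Allowing one more entry to vary in each corner gives order four, with an explicit positive inverse and an exact inverse norm. For the plate, the order is at most $7/2$ on every smooth bounded planar domain. When the boundary has positive curvature, a positive definite near Toeplitz matrix with a bounded stencil attains $7/2$ in the maximum norm. On the domain $x_1^k+x_2^k<1$, with $k$ even, the best order is exactly $3+1/k$.

**Keywords.** seven-diagonal matrices, near Toeplitz, exact inverse, order barrier, clamped plate, lattice sums.

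## 1 Introduction

A central difference approximation of a self-adjoint operator with constant coefficients gives a symmetric Toeplitz matrix, and boundary conditions alter the rows near the boundary. Widening the stencil makes the interior rows as accurate as one likes. It is less clear how much of this accuracy survives if the altered matrix has to remain symmetric.

Kurmanbek, Erlangga and Amanbek [12] studied the symmetric, centrosymmetric matrices

$$
A_n=\begin{pmatrix}
a_0&a_1&12&-1&&&&\\
a_1&a_2&-39&12&-1&&&\\
12&-39&56&-39&12&-1&&\\
-1&12&-39&56&-39&12&-1&\\
&\ddots&\ddots&\ddots&\ddots&\ddots&\ddots&\ddots
\end{pmatrix}_{n\times n},\qquad n\ge7, \tag{1}
$$

with $a_2=56$. For $N=n+1$ and $h=1/N$, the interior rows of $A_n/(6h^4)$ approximate $d^4/dx^4$ to fourth order. Their matrix $\widetilde A_n$ for the clamped beam has $(a_0,a_1)=(68,-40)$. They give its inverse and the bound $\|\widetilde A_n^{-1}\|_\infty\le N^2(N^2+14)/2304$, and propose general corners and further biharmonic problems for study.

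We consider the Dirichlet problem

$$
(-\Delta)^m u=f\ \text{ in }\Omega,\qquad u\in H_0^m(\Omega), \tag{2}
$$

where $\Omega$ is $(0,1)$ or a bounded planar domain with $C^\infty$ boundary, and $f\in C^\infty(\overline\Omega)$. The beam and the plate have $m=2$. Let $d$ be the dimension and $\Omega_h=\Omega\cap h\mathbb Z^d$, with $h=1/N$. A *symmetric scheme* is a family of systems

$$
L_h\boldsymbol u=f|_{\Omega_h}, \tag{3}
$$

where $L_h$ is real, symmetric, nonsingular and independent of $f$. As in [12], every interior node carries an unknown and the load is sampled without weights. The error is $e_h(u)=\boldsymbol u-u|_{\Omega_h}$. The scheme has *order* $q$ if $\|e_h(u)\|_\infty=O(h^q)$ for every smooth load.

In this paper we prove the following limits for symmetric schemes.

| Problem | Matrices allowed | Best order |
|---|---|---|
| Beam | (1) with $a_2=56$ | $3$ |
| Beam | all symmetric | $4$ |
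| Plate, any smooth domain | all symmetric | between $3$ and $7/2$ |
| Plate, positive boundary curvature | all symmetric | $7/2$ |
| Plate, $x_1^k+x_2^k<1$ with $k$ even | all symmetric | $3+1/k$ |

Except in the first line, the lower bounds on the error allow dense matrices. All the constructions have bounded stencils. For $m=1$, the same argument shows that no symmetric scheme for the Poisson equation on a smooth planar domain has order above $5/2$.

The closest earlier result for the beam concerns the compact scheme analysed by Ben-Artzi and Katriel [1]. It has order four and its inverse is the sampled Green function, but its matrix is not banded. For biharmonic problems in higher dimensions, see the second-order scheme of Bramble [2], the optimal estimates on a cube in [15], and the recent second-order nonsymmetric closure in [13]. For the Poisson equation on curved domains, the symmetric scheme of [8] has order two, while its fourth-order successor [7] is nonsymmetric. To our knowledge, the limits in the table have not been established before.

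Several of our tools are classical. That discrete integration by parts forces a quadrature condition is familiar from summation-by-parts operators [9]. The Fourier analysis of lattice sums follows Kendall [11] and Randol [16]. The plate construction combines partitions of unity [14], boundary weights as in [10], and Nitsche's weighted-norm technique, for which see [3, Chapter 8].

Section 2 collects preliminary results. Section 3 treats the beam and Section 4 the plate. Section 5 gives numerical examples, and Section 6 concludes.

## 2 Preliminaries

Write $S_h(w)=h^d\sum_{x\in\Omega_h}w(x)$ and $\|w\|_{1,h}=S_h(|w|)$. Constants $c,C>0$ do not depend on $h$. In particular, $\|w\|_{1,h}\le C\|w\|_\infty$.

**Lemma 1.** *Let $u,v$ solve (2) with loads $f,g$. Then $\int_\Omega(ug-vf)=0$, and every symmetric scheme satisfies*

$$
|S_h(ug-vf)|\le \|g\|_\infty\|e_h(u)\|_{1,h}+\|f\|_\infty\|e_h(v)\|_{1,h}.
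$$

*Proof.* The first statement follows by integration by parts. Symmetry of $L_h^{-1}$ gives $S_h\big((u+e_h(u))g\big)=S_h\big((v+e_h(v))f\big)$, which implies the second. ∎

As in [12], let $C_n=\operatorname{tridiag}(-1,8,-1)$, and define $\gamma_0=0$, $\gamma_1=1$, $\gamma_{j+1}=8\gamma_j-\gamma_{j-1}$. This sequence is convex and satisfies $\gamma_{j+1}\ge7\gamma_j$.

**Lemma 2.** *The matrix $C_n$ is positive definite, and $(C_n^{-1})_{ij}=\gamma_j\gamma_{N-i}/\gamma_N$ for $i\ge j$. The $i$th row sum of $C_n^{-1}$ is*

$$
\frac16\Big(1-\frac{\gamma_i+\gamma_{N-i}}{\gamma_N}\Big).
$$

*Proof.* Definiteness follows from diagonal dominance, and the inverse is given in [5]. The displayed expression vanishes at $i=0,N$ and solves $-y_{i-1}+8y_i-y_{i+1}=1$. ∎

The remaining preliminaries concern the plane. Functions on $\Omega$ are extended by zero unless stated otherwise, and $\widehat w(\xi)=\int w(y)e^{-i\xi\cdot y}dy$. Suppose the extension of $w$ is continuous and $|\widehat w(\xi)|\le C(1+|\xi|)^{-q}$ for some $q>2$. Then Poisson's summation formula reads

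$$
S_h(w)-\int_\Omega w=\sum_{\ell\in\mathbb Z^2\setminus\{0\}}\widehat w(2\pi N\ell). \tag{4}
$$

Let $\rho$ denote the distance to $\partial\Omega$, $\nu$ the outer normal and $s$ arc length. A boundary point has *type* $k\ge2$ if the curvature vanishes there to order exactly $k-2$. Thus type 2 means nonzero curvature.

**Lemma 3.** *(i) Let $\Gamma$ be a compact arc or a component of $\partial\Omega$ whose points have type at most $k$. For $\psi\in C^1(\Gamma)$,*

$$
\Big|\int_\Gamma\psi\, e^{-i\xi\cdot y}ds\Big|\le C|\xi|^{-1/k}\Big(\sup_\Gamma|\psi|+\int_\Gamma|\partial_s\psi|\,ds\Big).
$$

*(ii) Let $\psi\in C_c^\infty(\mathbb R)$, and let the smooth real function $\Phi$ have no critical point other than $s_0$ on $\operatorname{supp}\psi$. Suppose $\Phi(s)-\Phi(s_0)\sim a(s-s_0)^j$, with $a\ne0$ and $j$ even. As $\lambda\to+\infty$,*

$$
\lambda^{1/j}e^{-i\lambda\Phi(s_0)}\int\psi\, e^{i\lambda\Phi}ds\longrightarrow c_j|a|^{-1/j}\psi(s_0)\,e^{i\pi\operatorname{sgn}(a)/(2j)},\qquad c_j>0.
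$$

*Proof.* These are van der Corput's estimate and the stationary phase formula; see [17, Chapter VIII]. In (i), the type condition gives $\sum_{j=1}^k|\partial_s^j(\theta\cdot y)|\ge c$ uniformly over unit vectors $\theta$. ∎

Let $G_x\in H_0^2(\Omega)$ be the Green function of the plate, so that $\Delta^2G_x=\delta_x$. By the Sobolev embedding, $\|G_x\|_{H^2}\le C$ uniformly in $x$.

**Lemma 4.** *For $x\in\Omega$ and $y\in\overline\Omega\setminus\{x\}$,*

$$
|\nabla^jG_x(y)|\le \frac{C}{|x-y|^{2}}\quad(0\le j\le4),\qquad
|\nabla^3G_x(y)|\le \frac{C\rho(x)^2}{|x-y|^{3}}.
$$

*Proof.* These are weakened forms of the derivative estimates of Dall'Acqua and Sweers [4], which build on work of Krasovskiĭ. See also [6, Chapter 4]. ∎

## 3 The beam case

In this section $\Omega=(0,1)$ and $m=2$. Let $\widehat A_n$ be the matrix (1) with

$$
(a_0,a_1,a_2)=(76,\,-42,\,113/2).
$$

These entries arise when the values beyond the left end are extrapolated by the cubic $\alpha x^2+\beta x^3$ through the first two unknowns, and likewise at the right end.

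### 3.1 Exact inverse formula

The Green function of the clamped beam on $[0,N]$ is symmetric and is given by

$$
g(x,y)=\frac{x^2(N-y)^2\,\big[N(y-x)+2y(N-x)\big]}{6N^3},\qquad x\le y; \tag{5}
$$

see [1]. Put $K_n=[g(i,j)]_{i,j=1}^n$. This is a Gram matrix with positive entries.

**Theorem 5.** *For $n\ge7$,*

$$
\widehat A_n^{-1}=\frac16K_n+\frac1{36}C_n^{-1}. \tag{6}
$$

*Hence $\widehat A_n$ is positive definite and its inverse is entrywise positive. With $i=\lfloor N/2\rfloor$,*

$$
\|\widehat A_n^{-1}\|_\infty=\frac{i^2(N-i)^2}{144}+\frac1{216}\Big(1-\frac{\gamma_i+\gamma_{N-i}}{\gamma_N}\Big)<\frac{N^4}{2304}+\frac1{216}.
$$

*Proof.* Let $F$ be the pentadiagonal Toeplitz matrix with stencil $(1,-4,6,-4,1)$, with its first row replaced by $(9,-\frac92,1,0,\dots,0)$ and its last row by the mirror image. Let $M=\operatorname{tridiag}(1,4,1)$, with its first and last diagonal entries replaced by $\frac72$. Multiplying out the first three rows and an interior row gives

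$$
C_nF=\widehat A_n,\qquad MC_n=36I-F.
$$

Each column of $K_n$ samples a function $g(x,j)=\alpha_jx^2+\beta_jx^3+(x-j)_+^3/6$ that vanishes at $0$ and $N$. Rows $2,\dots,n-1$ of $F$ take its fourth differences. The first row annihilates $x^2$ and $x^3$, and the last row is handled by symmetry. Evaluating on $(x-j)_+^3/6$ therefore gives $FK_n=M/6$.

Transposing the two products above yields $\widehat A_n=F^TC_n$ and $C_nM=36I-F^T$. Thus

$$
\widehat A_n\Big(\frac16K_n+\frac1{36}C_n^{-1}\Big)=\frac{C_nM+F^T}{36}=I.
$$

The vector $y_i=i^2(N-i)^2/24$ satisfies $Fy=(\frac34,1,\dots,1,\frac34)^T=M\mathbf 1/6$. Since $F$ is invertible, $K_n\mathbf 1=y$. Both $y_i$ and the row sum in Lemma 2 are largest at $i=\lfloor N/2\rfloor$, which gives the norm. ∎

Formula (6) also shows how far the norm bound of [12] can be lowered. In that paper, entrywise positivity of $\widetilde A_n^{-1}$ is inferred from positive definiteness, which alone does not imply it. The next lemma supplies a proof.

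**Lemma 6.** *For $n\ge7$, the matrix $\widetilde A_n^{-1}-\widehat A_n^{-1}$ is entrywise positive and has infinity norm at most $n/180$.*

*Proof.* Let the two columns of $U$ be $(4,-1,0,\dots,0)^T$ and its mirror image. Then $\widetilde A_n=\widehat A_n-\frac12UU^T$. By (5), (6) and Lemma 2, the $j$th row of $W=\widehat A_n^{-1}U$ is $(w_j,w_{N-j})$, where

$$
9w_j=H(jh)-\frac{\gamma_{N-j}}{\gamma_N},\qquad H(t)=(1-t)^2(1+2t).
$$

Since $\gamma_j/j^2$ increases, $\gamma_{N-j}/\gamma_N\le(1-jh)^2$, so $w_j>0$. Since $H(t)+H(1-t)=1$, we have $\|W\|_\infty\le1/9$ and $\|W^T\|_\infty\le n/18$.

The diagonal and off-diagonal entries of $U^TW$ are, respectively,

$$
\frac19\Big(3-8h^3-\frac{4\gamma_{N-1}-\gamma_{N-2}}{\gamma_N}\Big),\qquad \frac19\Big(8h^3+\frac4{\gamma_N}\Big).
$$

Both lie in $(0,4/9)$. By the Neumann series, $(2I-U^TW)^{-1}$ is positive and has infinity norm at most $9/10$. The lemma now follows from the Sherman–Morrison–Woodbury formula

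$$
\widetilde A_n^{-1}-\widehat A_n^{-1}=W(2I-U^TW)^{-1}W^T. \tag{7}
$$

∎

### 3.2 Bounds of the error

Two polynomial solutions suffice for the lower bounds. Put

$$
t=x(1-x),\qquad \varepsilon_h=\max\{\|e_h(t^2)\|_\infty,\ \|e_h(t^3)\|_\infty\}.
$$

**Theorem 7.** *Every symmetric scheme for the beam satisfies $\varepsilon_h\ge h^4/12$ for every $N\ge2$. For $n\ge7$, the scheme $L_h=\widehat A_n/(6h^4)$ satisfies $\|e_h(u)\|_\infty\le Ch^4\|f\|_{C^4}$.*

*Proof.* The loads of $u=t^2$ and $v=t^3$ are $f=24$ and $g=360t-72$, and $\|g\|_\infty=72$. The Euler–Maclaurin formula gives

$$
S_h(t^2)=\frac{1-h^4}{30},\qquad S_h(t^3)=\frac1{140}+\frac{h^4}{60}-\frac{h^6}{42}.
$$

Hence $S_h(ug-vf)=S_h(336t^3-72t^2)=8h^4(1-h^2)$. By Lemma 1 this is at most $96(1-h)\varepsilon_h$, which proves the lower bound.

For the upper bound, (6) gives $\boldsymbol u=h^4K_nf+\frac16h^4C_n^{-1}f$. The second term has norm at most $h^4\|f\|_\infty/36$. The $i$th entry of the first term is the trapezoidal sum for

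$$
u(ih)=\int_0^1h^3g(i,Ny)f(y)\,dy.
$$

The integrand is $C^1$ and vanishes with its derivative at both ends. On each side of the node $ih$, its $C^4$ norm is at most $C\|f\|_{C^4}$. The $h^2$ terms in the Euler–Maclaurin formulas for the two sides therefore cancel, leaving $O(h^4\|f\|_{C^4})$. ∎

**Theorem 8.** *Let $L_h=A_n/(6h^4)$ be nonsingular, with $a_2=56$ and with $a_0,a_1$ allowed to depend on $n$. Then $\liminf_{h\to0}h^{-3}\varepsilon_h\ge1/74$. The choice $A_n=\widetilde A_n$ has order three.*

*Proof.* Put $\tau=a_1+39$. The seven-point formula is exact for polynomials of degree at most seven. Subtracting it from the second equation of the scheme gives

$$
|\tau u(h)+u(-h)|\le(147+|\tau|)\,\varepsilon_h,\qquad u\in\{t^2,t^3\}.
$$

Suppose $\varepsilon_h\le ch^3$ along a sequence $h\to0$. For $u=t^2$ we get

$$
|\tau(1-h)^2+(1+h)^2|\le(147+|\tau|)\,ch,
$$

so $\tau$ is bounded and tends to $-1$. For $u=t^3$ we get $|\tau(1-h)^3-(1+h)^3|\le(147+|\tau|)c$. In the limit, $2\le148c$.

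By Lemma 6, the solutions computed with $\widetilde A_n$ and $\widehat A_n$ differ by at most $h^3\|f\|_\infty/30$. Theorem 7 gives the last assertion. ∎

## 4 The plate case

Now let $\Omega$ be a bounded planar domain with smooth boundary. The sum in Lemma 1 becomes a lattice sum, whose size depends on the curvature.

### 4.1 Lower bound of the error

**Theorem 9.** *Let $m\ge1$. Suppose $p\in\partial\Omega$ has even type $k$ and $\nu(p)$ is parallel to an integer vector. Then there are smooth solutions $u,v$ of (2), a constant $c>0$ and infinitely many $N$ for which every symmetric scheme satisfies*

$$
\|e_h(u)\|_{1,h}+\|e_h(v)\|_{1,h}\ge c\,h^{m+1+1/k}. \tag{8}
$$

*If the tangent line at $p$ contains a point of $\mathbb Z^2$, then $u,v$ can be chosen so that (8) holds for all large $N$. Every $\Omega$ has a point $p$ with $k=2$ and $\nu(p)$ parallel to an integer vector.*

*Proof.* The boundary contains an arc of nonzero curvature. The normal turns along this arc, so it has rational slope somewhere. This proves the last statement.

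Fix a short closed arc $\Gamma$ around $p$ on which the normal turns by less than $\pi$ and the curvature vanishes at most at $p$. Since $k$ is even, the curvature has a single sign $\varsigma=\pm1$ on $\Gamma\setminus\{p\}$, with $+1$ in the convex case.

Take a smooth cutoff $0\le\chi\le1$ with $\chi(p)=1$. Its support is to be so small that $\rho$ is smooth on its intersection with $\overline\Omega$, and that it meets $\partial\Omega$ only inside $\Gamma$. Set

$$
u=\chi\rho^m,\qquad v=\chi\rho^{2m},\qquad w=u\,\Delta^mv-v\,\Delta^mu.
$$

Then $\int w=0$ and $w=\rho^m\phi$, where $\phi$ is smooth and equals $(2m)!\,\chi^2$ on $\partial\Omega$. Put $q=m+1+1/k$. By Lemma 1, it suffices to show that $|S_h(w)|\ge ch^q$.

*The Fourier transform of $w$.* Let $\theta$ be a unit vector. On $\partial\Omega$ we have $\partial_\theta^jw=0$ for $j<m$ and $\partial_\theta^mw=m!(-\theta\cdot\nu)^m\phi$. Integrating by parts $m+2$ times in the direction $\theta$ gives, uniformly in $\theta$,

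$$
\widehat w(\lambda\theta)=m!\,(2m)!\Big(\frac i\lambda\Big)^{m+1}\int_\Gamma(\theta\cdot\nu)^{m+1}\chi^2e^{-i\lambda\theta\cdot y}ds+O(\lambda^{-m-2}).
$$

Lemma 3(i) yields $|\widehat w(\xi)|\le C(1+|\xi|)^{-q}$, and $q>2$.

For each $\theta$, at most one point $y_\theta\in\Gamma$ satisfies $\theta=\epsilon\nu(y_\theta)$ with $\epsilon=\pm1$. If there is no such point, the integral decays rapidly, and we set $y_\theta=p$ and $b(\theta)=0$. In all cases Lemma 3(ii) gives

$$
\lambda^qe^{i\lambda\theta\cdot y_\theta}\,\widehat w(\lambda\theta)\longrightarrow b(\theta)\chi(y_\theta)^2e^{i\epsilon\vartheta},\qquad
\vartheta=\frac{(m+1)\pi}2+\frac{\varsigma\pi}{2k}. \tag{9}
$$

Here $b\ge0$ is bounded and independent of $\chi$, and $b(\pm\nu(p))>0$. Indeed, for $k=2$ it is a constant multiple of the inverse square root of the absolute curvature at $y_\theta$. For $k>2$ it vanishes unless $\theta=\pm\nu(p)$. Note that $\cos\vartheta\ne0$.

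*The lattice sum.* Write $y_\ell=y_{\ell/|\ell|}$. By (4), (9) and dominated convergence,

$$
N^qS_h(w)=\sum_{\ell\ne0}c_\ell\, e^{-2\pi iN\ell\cdot y_\ell}+o(1), \tag{10}
$$

where

$$
|c_\ell|=(2\pi|\ell|)^{-q}\,b(\ell/|\ell|)\,\chi(y_\ell)^2,\qquad \operatorname{Re}c_\ell=|c_\ell|\cos\vartheta.
$$

The series $\sum c_\ell$ converges absolutely. Its sum is nonzero, because the real parts have one sign and those with $\ell$ parallel to $\nu(p)$ do not vanish.

By Dirichlet's simultaneous approximation theorem, any finite set of the exponentials in (10) is arbitrarily close to 1 for infinitely many $N$. Choosing this set to contain all but a small tail proves $|S_h(w)|\ge ch^q$ for infinitely many $N$.

Finally, suppose the tangent line at $p$ contains $z\in\mathbb Z^2$. For $\ell$ parallel to $\nu(p)$ we have $\ell\cdot p=\ell\cdot z\in\mathbb Z$. These terms contribute to (10) a nonzero amount that is independent of $N$ and $\chi$. By dominated convergence, the sum of the other $|c_\ell|$ tends to zero as the support of $\chi$ shrinks to $p$. A sufficiently small fixed support therefore gives (8) for all large $N$. ∎

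### 4.2 Construction of the matrix

We construct a local basis that interpolates at the grid nodes, and take its stiffness matrix. Throughout, $m=2$, $h$ is sufficiently small, and $\|\cdot\|$ is the $L^2(\Omega)$ norm. Write $B_r(y)$ for the part of $\Omega$ within distance $r$ of $y$. For $x\in\Omega$, define the weight

$$
\sigma(y)=(|y-x|^2+h^2)^{1/2}.
$$

It varies by a bounded factor on sets of diameter $O(h)$. All constants below are independent of $x$.

Choose $\psi\in C_c^\infty((-1,1)^2)$ whose integer translates sum to 1, and put $\psi_z=\psi((\cdot-z)/h)$. To each $z\in h\mathbb Z^2$ for which $\operatorname{supp}\psi_z$ meets $\Omega$, attach a patch $\omega_z$, a space $W_z$ and an interpolation operator $P_z$ onto $W_z$.

* **Interior patches.** If $z\in\Omega$ and $\rho(z)\ge5h$, let $\omega_z=B_{4h}(z)$ and let $W_z$ consist of the cubic polynomials. Interpolate at the ten nodes $z+h(i,j)$ with $i,j\ge0$ and $i+j\le3$.
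* **Boundary patches.** Otherwise use the normal coordinates $(s,\rho)$, with $s=0$ at the boundary point nearest to $z$. Let $\omega_z=\{|s|<20h,\ 0<\rho<20h\}$ and $W_z=\rho^2\operatorname{span}\{1,s,\rho\}$. Interpolate at three nodes nearest to the points with coordinates $(-5h,5h)$, $(5h,5h)$ and $(0,15h)$.

After scaling by $h$, the last three nodes form a uniformly nondegenerate triangle that stays away from $\rho=0$. Thus interpolation is uniformly well posed on all patches. Also, $\omega_z$ contains $\Omega\cap\operatorname{supp}\psi_z$.

Let $\beta$ be smooth and supported in the unit disc, with $\beta(0)=1$. For $z\in\Omega_h$, put $r_z=\frac12\min\{h,\rho(z)\}$ and $\beta_z=\beta((\cdot-z)/r_z)$. Define

$$
I_hv=\sum_z\psi_zP_zv+\sum_{z\in\Omega_h}(v-P_zv)(z)\,\beta_z. \tag{11}
$$

At nodes $y$ we have $\psi_z(y)=\beta_z(y)=\delta_{zy}$, so $I_hv=v$ on $\Omega_h$. Moreover, $I_hv$ lies in $H_0^2(\Omega)$ and depends only on nodal values. Hence $I_hv=\sum_{y\in\Omega_h}v(y)\varphi_y$, where $\varphi_y(z)=\delta_{yz}$ and $\varphi_y$ is supported within distance $Ch$ of $y$.

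The second sum in (11) has no contribution from interior patches. Consequently, for $\rho(y)>Ch$ we have $\varphi_y=\varphi((\cdot-y)/h)$ with one fixed function $\varphi$. Set

$$
V_h=\operatorname{span}\{\varphi_y\},\qquad a(v,w)=\int_\Omega\nabla^2v:\nabla^2w,\qquad (L_h)_{yz}=h^{-2}a(\varphi_y,\varphi_z). \tag{12}
$$

This matrix is symmetric positive definite, and its entries vanish for $|y-z|>Ch$. It is near Toeplitz in the two-level sense: outside a boundary strip of width $Ch$, all rows of $h^4L_h$ carry one stencil, independent of $h$.

**Lemma 10.** *There is a constant $K$ such that, for $v\in H_0^2(\Omega)$ and $y\in\Omega$,*

$$
\|\nabla^2(v-I_hv)\|_{L^2(B_h(y))}\le C\min\big\{\|\nabla^2v\|_{L^2(B_{Kh}(y))},\ h^2\|v\|_{H^4(B_{Kh}(y))}\big\}. \tag{13}
$$

*The second quantity may be infinite. For $v\in V_h$,*

$$
\big\|\sigma^{-1}\nabla^2\big(\sigma^2v-I_h(\sigma^2v)\big)\big\|\le Ch\|\nabla^2v\|. \tag{14}
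$$

*Proof.* Define

$$
[v]_z=\sum_{j=0}^2h^{j-2}\|\nabla^jv\|_{L^2(\omega_z)},\qquad d_z(v)=\inf_{w\in W_z}[v-w]_z.
$$

The scaled Sobolev inequality gives $\sup_{\omega_z}|v|\le Ch[v]_z$, and so $[P_zv]_z\le C[v]_z$. Since $P_z$ is a projection, $v_z=v-P_zv$ satisfies $[v_z]_z\le Cd_z(v)$. By (11),

$$
v-I_hv=\sum_z\psi_zv_z-\sum_{z\in\Omega_h}v_z(z)\beta_z.
$$

Here $\|\nabla^2(\psi_zv_z)\|\le C[v_z]_z$ and $\|\nabla^2\beta_z\|\le C/r_z$.

We also have $|v_z(z)|\le Cr_z[v_z]_z$. For $\rho(z)\ge h$, this is the Sobolev inequality above. For $\rho(z)<h$, use the smaller box $|s|,\rho<2\rho(z)$. The function $v_z$ and its gradient vanish on $\rho=0$, so integration along normals gives $\|\nabla^jv_z\|_{L^2}\le C\rho(z)^{2-j}\|\nabla^2v_z\|_{L^2}$ on this box for $j=0,1$. The Sobolev inequality at scale $\rho(z)$ then gives the claim. Therefore

$$
\|\nabla^2(v-I_hv)\|_{L^2(B_h(y))}\le C\sum_{z:\ \omega_z\cap B_h(y)\ne\emptyset}d_z(v), \tag{15}
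$$

and the sum has a bounded number of terms.

On an interior patch, Poincaré's inequality gives an affine function $l_z$ with

$$
[v-l_z]_z\le C\|\nabla^2v\|_{L^2(\omega_z)}. \tag{16}
$$

On a boundary patch, integration along normals gives (16) with $l_z=0$. This proves the first bound in (13).

The second bound follows from $d_z(v)\le Ch^2\|v\|_{H^4(\omega_z)}$. On interior patches this is the Bramble–Hilbert lemma [3, Chapter 4]. On a boundary patch, pass to the fixed rectangle with coordinates $(s/h,\rho/h)$. Consider the closed subspace of $H^4$ on which the function and its normal derivative vanish at $\rho=0$. Its cubic polynomials form exactly $W_z$. By Rellich's theorem, the $H^4$ seminorm therefore controls the distance to $W_z$ on this subspace. Scaling back gives the estimate, since the normal coordinate maps and their inverses have bounded derivatives.

For (14), fix $y$ and put $r=\sigma^2-\sigma(y)^2$. Since $I_hv=v$,

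$$
\sigma^2v-I_h(\sigma^2v)=rv-I_h(rv).
$$

On the patches in (15), $|\nabla^jr|\le C\sigma(y)h^{1-j}$ for $j\le2$. As $r$ is quadratic, $rl_z\in W_z$. Thus

$$
d_z(rv)\le[r(v-l_z)]_z\le Ch\,\sigma(y)\|\nabla^2v\|_{L^2(\omega_z)}.
$$

Insert this in (15), divide by $\sigma(y)$, square, and sum over a cover of $\Omega$ by sets $B_h(y)$ with bounded overlap. ∎

### 4.3 Upper bound of the error

The error has two parts. The first, which determines the order, is a quadrature error for the Green function.

**Lemma 11.** *If every boundary point has type at most $k$, then*

$$
\sup_{x\in\Omega}|S_h(fG_x)-u(x)|\le Ch^{3+1/k}\|f\|_{C^4}.
$$

*Without the type assumption, the bound holds with exponent $3$.*

*Proof.* For $y\in\partial\Omega$ we have $|x-y|\ge\rho(x)$. The part of $\partial\Omega$ within distance $r$ of $x$ has length at most $Cr$. Hence Lemma 4 gives

$$
\int_{\partial\Omega}|\nabla^3G_x|\,ds\le C.
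$$

Each boundary component contains a point at distance at least $c$ from $x$, where $|\Delta G_x|\le C$. Thus $\Delta G_x$ has bounded supremum and bounded variation on $\partial\Omega$, uniformly in $x$.

Green's formula applied to $e^{-i\xi\cdot y}$ reads

$$
|\xi|^4\widehat{G_x}(\xi)=e^{-i\xi\cdot x}-\int_{\partial\Omega}\big(\partial_\nu\Delta G_x+i(\xi\cdot\nu)\Delta G_x\big)e^{-i\xi\cdot y}ds.
$$

Lemma 3(i) now gives $|\widehat{G_x}(\xi)|\le C(1+|\xi|)^{-q}$ with $q=3+1/k$. Without the type assumption, taking absolute values gives $q=3$.

Extend $f$ to a compactly supported $C^4$ function with comparable norm. Its Fourier transform is bounded by $C\|f\|_{C^4}(1+|\xi|)^{-4}$. Since $2<q\le4$, convolution gives $|\widehat{fG_x}(\xi)|\le C\|f\|_{C^4}(1+|\xi|)^{-q}$. Apply (4) and use $u(x)=\int fG_x$. ∎

For the second part, let $R_h$ be the $a$-orthogonal projection of $H_0^2(\Omega)$ onto $V_h$. Put $E=G_x-R_hG_x$ and $\Lambda=(\log(1/h))^{1/2}$, so that $\|\sigma^{-1}\|\le C\Lambda$.

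**Lemma 12.** *Uniformly in $x\in\Omega$, we have $|S_h(fE)|\le Ch^4\log(1/h)\,\|f\|_{C^2}$.*

*Proof.* *Unweighted estimates.* Solve $\Delta^2\zeta=E$ in $H_0^2(\Omega)$. Elliptic regularity [6, Chapter 2] and (13) give

$$
\|E\|^2=a(\zeta-I_h\zeta,E)\le Ch^2\|E\|\,\|\nabla^2E\|.
$$

By the Sobolev inequality on a square of side $h$,

$$
\|\nabla^2E\|^2=a(G_x,E)=E(x)\le C\big(h^{-1}\|E\|+h\|\nabla^2E\|\big)\le Ch\|\nabla^2E\|.
$$

Together with $\|\nabla E\|^2\le\|E\|\,\|\Delta E\|$, these inequalities yield

$$
\|\nabla^jE\|\le Ch^{3-j},\qquad j=0,1,2. \tag{17}
$$

Write $E=D+v$, where $v=I_hE$ and $D=E-I_hE=G_x-I_hG_x$. By (13), $\|\nabla^2D\|+\|\nabla^2v\|\le Ch$. The zero extension of $D$ vanishes at all four corners of every grid square. The Bramble–Hilbert lemma on these squares shows that (17) holds for $D$ too.

*Weighted estimate.* Within distance $4Kh$ of $x$, the weight $\sigma$ is $O(h)$. Farther away, use the second bound in (13) for $G_x$ and the first bound in Lemma 4. This gives

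$$
\|\sigma\nabla^2D\|^2\le Ch^4+Ch^4\int_\Omega\sigma^{-2}\le Ch^4\Lambda^2.
$$

For $w=E$ or $w=D$, the product rule and (17) give

$$
\big\|\sigma^{-1}\big(\nabla^2(\sigma^2w)-\sigma^2\nabla^2w\big)\big\|\le C\big(\|\nabla w\|+h^{-1}\|w\|\big)\le Ch^2.
$$

Let $X=\|\sigma\nabla^2E\|$. Using orthogonality to $V_h$ and (14), we obtain

$$
\begin{aligned}
X^2&\le a(E,\sigma^2E)+Ch^2X\\
&=a(E,\sigma^2D)+a\big(E,\sigma^2v-I_h(\sigma^2v)\big)+Ch^2X\\
&\le X\big(\|\sigma\nabla^2D\|+Ch\|\nabla^2v\|+Ch^2\big).
\end{aligned}
$$

Hence $X\le Ch^2\Lambda$.

*The sum.* The midpoint rule on a square $Q$ of side $h$ is exact for affine functions. Its error on $fE$ is therefore at most $Ch^3\|\nabla^2(fE)\|_{L^2(Q)}$. Summing over squares centred at lattice points and using the Cauchy–Schwarz inequality gives

$$
\Big|S_h(fE)-\int fE\Big|\le Ch^2\Lambda\,\|\sigma\nabla^2(fE)\|\le Ch^4\Lambda^2\|f\|_{C^2}.
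$$

Finally, $\|u\|_{C^4}\le C\|u\|_{H^6}\le C\|f\|_{C^2}$. By (13),

$$
\Big|\int fE\Big|=|a(u-I_hu,E)|\le\|\sigma^{-1}\nabla^2(u-I_hu)\|\,X\le Ch^4\Lambda^2\|f\|_{C^2}.
$$

Adding the last two estimates proves the lemma. ∎

**Theorem 13.** *Suppose every point of $\partial\Omega$ has type at most $k$. For all sufficiently small $h$, the positive definite near Toeplitz matrix (12) satisfies $\|L_h^{-1}\|_\infty\le C$, and its error for the clamped plate obeys*

$$
\|e_h(u)\|_\infty\le Ch^{3+1/k}\|f\|_{C^4}.
$$

*On an arbitrary smooth bounded domain, the same holds with exponent $3$.*

*Proof.* Let $\boldsymbol u$ solve (3) and put $u_h=\sum_y\boldsymbol u_y\varphi_y$. Then $a(u_h,v)=S_h(fv)$ for all $v\in V_h$. At a node $x$,

$$
\boldsymbol u_x=a(u_h,G_x)=a(u_h,R_hG_x)=S_h(fR_hG_x)=S_h(fG_x)-S_h(fE).
$$

Lemmas 11 and 12 give the error bound. The same identity shows that $(L_h^{-1})_{xy}=h^2(R_hG_x)(y)$. Since $\|R_hG_x\|_\infty\le C\|\nabla^2G_x\|\le C$, the norm bound follows. ∎

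Theorems 9 and 13 give the last three lines of the table in Section 1. Positive curvature is the case $k=2$. On $x_1^k+x_2^k=1$, the four points on the axes have type $k$ and all other points have type 2. Since $(1,0)$ is a lattice point, the matching lower bound on these domains, including the unit disc, holds for every large $N$.

## 5 Numerical examples

The values below are evaluations of the closed formulas (6) and (7). We take $n=7$ and the solution $u=x^2(1-x)^2$, whose load is $f=24$.

| Matrix | Infinity norm of the inverse | Maximum error |
|---|---|---|
| $\widetilde A_7$ | $1.80645$ | $1.01\times10^{-3}$ |
| $\widehat A_7$ | $1.78240$ | $1.63\times10^{-4}$ |

For comparison, the bound of [12] for the first norm is $2.16667$. As $h\to0$, the same formulas show that the maximum error is $(2/\sqrt{15}+o(1))h^3$ for $\widetilde A_n$ and $(2/3+o(1))h^4$ for $\widehat A_n$.

## 6 Conclusions

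Symmetry and pointwise sampling of the load tie the accuracy of a difference scheme to that of an equal-weight quadrature rule. For the clamped beam, seven diagonals with modified $2\times2$ corners already attain the best order, four. For a smooth plate, the best order depends on the boundary and never exceeds $7/2$.

These limits concern schemes of the form (3) on the full uniform grid. They do not cover weighted loads or matrices that become symmetric only after scaling. The plate stencil has bounded width, but we have not tried to minimize it.
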